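# A Sharp Latency Threshold for Blind Demixing of Short QAM Packets with Gaussian Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind demixing seeks to shorten packets by dispensing with channel estimation. Existing guarantees nevertheless recover the channels along with the messages, which takes at least $s(K+N-1)$ samples for $s$ users, $K$ taps and $N$ symbols per user. We determine how many samples the messages alone require. The model has uncoded QAM symbols, Gaussian encoders, i.i.d. Rayleigh taps, and arbitrary known powers and noise level. The results are asymptotic in the blocklength $L$, with $s\le L$, with $K,N\ge\log^4L$, with $K+N\le L/\log^4L$, and with a target error probability $\delta$ that may be polynomially small.

We give an explicit blocklength $L_\star$ such that no receiver meets the target below $(1-\varepsilon)L_\star$. If $N=O(K)$, the optimal receiver meets it above $(1+\varepsilon)L_\star$. A polynomial-time receiver needs only $O(sN\log L)$ further samples, and it attains the threshold when $N\log L=o(K)$. In that regime, with equal powers, no noise and minimum distance $d$,
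$$L_\star\sim\frac2d\,s\sqrt{KN\log(sN/\delta)}=o(sK).$$
All messages are then decoded although the channels cannot be estimated.

## I. Introduction

Short packets leave little room for pilots. When $s$ users each send $N$ symbols over unknown $K$-tap channels, the $sK$ channel coefficients can outnumber the payload. In *blind demixing*, each user spreads its message over $L$ samples with a known random encoder, and the base station separates the users from their sum without pilots.

Dong, Yang and Shi [1] proposed this approach for low-latency OFDM with QAM symbols. For Gaussian encoders, they showed that Riemannian gradient descent succeeds when
$$L\gtrsim\mu^2s^2\kappa^4\max\{K,N\}\log^8L,$$
where $\mu$ measures channel coherence and $\kappa$ measures the imbalance between users.

This leaves open how short the packet can be. The usual benchmark is $s(K+N-1)$, the number of parameters in $s$ rank-one matrices. However, the base station wants only the messages, and these come from a finite alphabet. Counting parameters gives no lower bound for that task.

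In this paper we find the minimum blocklength, with its leading constant, for Gaussian encoders and Rayleigh channels with $N=O(K)$, in the asymptotic regime of Assumption 1. It has the form
$$
L_\star=\beta_\star\sigma^2+\sum_{k=1}^s\frac{K\beta_\star p_k}{K+\beta_\star p_k},
$$
where $p_k$ are the received powers, $\sigma^2$ is the noise variance, and $\beta_\star$ solves one scalar equation. Each user contributes fewer than $K$ samples to the sum, however strong it is. A user whose power is comparable to the weakest can contribute far fewer.

### A. Related Works

*1) Convex Optimization Approach:* Ahmed, Recht and Romberg [2] introduced lifting for blind deconvolution. Ling and Strohmer [3] extended it to demixing, with a sample size quadratic in $s$. Jung, Krahmer and Stöger [4] reduced this to order $s(K\log K+\mu^2N)\log^3L$, which matches the parameter count up to coherence and logarithms.

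*2) Non-Convex Optimization Paradigms:* Gradient and Riemannian methods were analyzed in [1], [5], [6], hard thresholding in [7], and modulated inputs in [8]. Like the convex results, these recover continuous messages together with deterministic channels, so they cannot go below the parameter count. We assume more about the signals and ask only for the messages.

*3) Multiuser Detection and Discrete Recovery:* The sum in $L_\star$ has the form of the effective bandwidths of Tse and Hanly [9]. Evans and Tse [10] extended that theory to linear receivers with imperfectly known multipath channels. The loss caused by spreading energy over many unknown taps is familiar from wideband channels [11], [12].

Exact label recovery without consistent estimation of the centers occurs in Gaussian mixtures [13], [14], where the exponent has the same form as our function $\gamma$. Efficient exact detection with a *known* MIMO channel is studied in [15]. Our task is to show that these effects combine to give the exact threshold of blind demixing, over all receivers and all power profiles.

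### B. Contributions

All statements concern the model and Assumption 1 of Section II.

1. We prove that every receiver fails below $L_\star$, and that the optimal receiver succeeds above $L_\star$ when $N=O(K)$. This includes the choice $K=N$ used in the experiments of [1].
2. We give a polynomial-time receiver whose excess blocklength is $O(sN\log L)$, regardless of $K$, the powers and the noise. It is asymptotically optimal when $N\log L=o(K)$.
3. In the latter regime, with comparable powers, we show that the spectral initialization of [1], followed by phase alignment and rounding, already attains $L_\star$. Unless noise dominates, it does so at a blocklength where channel estimation is impossible.

### C. Organization and Notations

Section II states the model, Section III the algorithms, and Section IV the main results. Section V concludes. All proofs are in the appendices.

We write $X^*$, $X^\top$ and $\bar X$ for the adjoint, transpose and conjugate. The operator and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $\odot$ is the entrywise product. A *standard* vector or matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. Logarithms are natural, $\ell=\log L$, and $[s]=\{1,\dots,s\}$. The letters $c,C$ denote positive constants.

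An event holds *with overwhelming probability* (w.o.p.) if, for any prescribed $J$, it has probability $1-O(L^{-J})$. Constants and deterministic $o(1)$ terms may depend on $J$, but are uniform over users and coordinates. We intersect polynomially many such events without comment.

## II. System Model and Problem Formulation

### A. System Model

Let $\mathcal Q$ be a fixed square QAM constellation with unit average energy and minimum distance $d$. Let $B\in\mathbb C^{L\times K}$ consist of the first $K$ columns of the unitary DFT matrix. Its rows $b_j^*$ satisfy $\|b_j\|^2=K/L$. In the frequency domain, the base station observes
$$
y=\sum_{k=1}^s\sqrt{p_k}\;g_k\odot(C_kx_k)+n,\qquad g_k=\sqrt L\,Bh_k. \tag{1}
$$
The following variables are independent:

- the messages $x_k$, uniform on $\mathcal Q^N$;
- the encoders $C_k\in\mathbb C^{L\times N}$, with i.i.d. $\mathcal{CN}(0,1/N)$ entries;
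- the channels $h_k\sim\mathcal{CN}(0,I_K/K)$;
- the noise $n\sim\mathcal{CN}(0,\sigma^2I_L)$.

This is the Gaussian-encoder model of [1] with Rayleigh channels. The inverse DFT that [1] applies to the symbols is absorbed into $C_k$.

The receiver knows the encoders, the powers $p_1\ge\dots\ge p_s>0$, and $\sigma\ge0$. Multiplying $x_k$ by a power of $\mathrm i$ does not change the law of $y$, so messages are identified up to these four rotations. This costs two bits per user. An *error* occurs if any message is decoded incorrectly. Let $P_{\rm opt}$ be the smallest error probability of any receiver.

**Assumption 1.** We consider a sequence of systems with $L\to\infty$ and target error probability $\delta$ such that, for a fixed $c_1$,
$$
s\le L,\qquad \min\{K,N\}\ge\ell^4,\qquad K+N\le L/\ell^4,\qquad L^{-c_1}\le\delta\le\tfrac12 .
$$
The powers and the noise level may depend on $L$ in any way.

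### B. The Critical Blocklength

Define
$$
\phi(\lambda)=\frac{K\lambda}{K+\lambda},\qquad
\gamma(\lambda)=\frac{d^2}{4N}\,\frac{\lambda^2}{K+\lambda},\qquad
\Psi(\beta)=\beta\sigma^2+\sum_{k=1}^s\phi(\beta p_k).
$$
Define $\beta_\star>0$ and $L_\star$ by
$$
N\sum_{k=1}^se^{-\gamma(\beta_\star p_k)}=\delta,\qquad L_\star=\Psi(\beta_\star). \tag{2}
$$
Let $\lambda_0$ solve $\gamma(\lambda_0)=\log(sN/\delta)$. For equal powers $p$, we have $\beta_\star=\lambda_0/p$.

The function $\phi$ is increasing and concave. For $t\ge1$,
$$
\phi(t\lambda)\le t\phi(\lambda),\qquad t\gamma(\lambda)\le\gamma(t\lambda)\le t^2\gamma(\lambda),\qquad
\lambda=\phi(\lambda)+\frac{4N}{d^2}\gamma(\lambda). \tag{3}
$$
By (2), every user has $\gamma(\beta_\star p_k)\ge\log N$. At least half of the users have $\gamma(\beta_\star p_k)\ge\log(sN/(2\delta))$, and hence $\beta_\star p_k\ge\lambda_0/2$. Together with Assumption 1, this gives
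$$
L_\star\ge\frac s4\,\phi(\lambda_0),\qquad cN\log N\le\lambda_0\le C\big(\sqrt{KN\ell}+N\ell\big)\le CL/\ell^3. \tag{4}
$$

### C. Problem Analysis

The following heuristic explains (2). It is not used in the proofs.

Given the messages and encoders, $y$ is Gaussian, and each user adds a rank-$K$ term to its covariance. After linear suppression of the other users, user $k$ has total signal-to-interference ratio $\lambda=\beta p_k$, where $\Psi(\beta)=L$ is the Tse–Hanly equation.

A fraction $\lambda/(K+\lambda)$ of that user's channel energy can be learned. The useful ratio per symbol is therefore $\lambda^2/(N(K+\lambda))$, and a symbol is wrong with probability about $e^{-\gamma(\lambda)}$. Equation (2) sets the expected number of wrong symbols to $\delta$. When $N\ell\ll K$, this happens while $\lambda\ll K$, so almost none of the channel has been learned.

## III. Demixing Algorithms

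### A. Spectral Decoding of One User

**Algorithm 1:** $\mathrm{Decode}(r,C_k)$, for $r\in\mathbb C^L$.

1. Form $M=\sqrt N\,B^\top\mathrm{diag}(\bar r)\,C_k\in\mathbb C^{K\times N}$.
2. Compute a leading right singular vector $\tilde x$, scaled so that $\|\tilde x\|^2=N$.
3. Multiply $\tilde x$ by a unit scalar so that $\sum_i\tilde x_i^4$ is real and nonpositive.
4. Round each entry to the nearest point of $\mathcal Q$.

For $r=y$, the matrix $M$ is the initialization matrix of [1], up to scaling and conjugation conventions. Step 3 is the classical fourth-power phase estimator [16].

### B. Successive Interference Suppression

A decoded user cannot simply be subtracted, because its channel is unknown. Its contribution to the covariance of $y$ is known, however.

A *stage* is a triple $(k,D,\beta)$, where $k$ is the user to be decoded, $D\subseteq[s]\setminus\{k\}$ is the set to be suppressed, and $\beta>0$. Put
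$$
\nu=\frac1\beta\Big(L-\sum_{l\in D}\phi(\beta p_l)\Big),\qquad
\omega=\nu-\sigma^2-\sum_{l\notin D\cup\{k\}}p_l .
$$
All stages we use have $\omega\ge0$. Let $\tilde y$ be $y$ plus an independent $\mathcal{CN}(0,\omega I)$ dither. For candidate messages $x'=(x_l')_{l\in D}$, define
$$
\Sigma(x')=\nu I+\frac LK\sum_{l\in D}p_l\,\mathrm{diag}(C_lx_l')\,BB^*\,\mathrm{diag}(C_lx_l')^*,\qquad
r(x')=\Sigma(x')^{-1}\tilde y. \tag{5}
$$
These are unchanged by rotations of the messages.

**Algorithm 2:** Successive spectral demixing, with parameter $\varepsilon$. For $k=1,\dots,s$:

1. Set $D=\{1,\dots,k-1\}$ and $\beta=(1+\varepsilon/2)\min\{\beta_\star,\lambda_0/p_k\}$.
2. Compute $r=r(\hat x_1,\dots,\hat x_{k-1})$ from (5).
3. Set $\hat x_k=\mathrm{Decode}(r,C_k)$.

This is a noncoherent analogue of MMSE successive decoding [17].

### C. Computational Complexity Analysis

Algorithm 1 uses $N$ Fourier transforms of length $L$ and one $K\times N$ singular value decomposition. Algorithm 2 adds one $L\times L$ linear solve per user. Its total cost is $O(sL^3)$ arithmetic operations and $s$ such decompositions.

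## IV. Main Results

Throughout, the model is (1), Assumption 1 holds, and $\varepsilon\in(0,1)$ is fixed.

**Theorem 1 (Sharp threshold).**

(a) If $L\ge(1+\varepsilon)L_\star$ and $N=O(K)$, then $P_{\rm opt}=o(\delta)$.

(b) If $L\le(1-\varepsilon)L_\star$, then $P_{\rm opt}>\delta$ for all large $L$. If in addition $\delta$ is constant, then $P_{\rm opt}\to1$.

*Proof:* See Appendices D and E. ∎

For example, with $K=N$ and equal powers $p$, the threshold is
$$
L_\star\sim sK+\frac{4N\sigma^2}{d^2p}\log\frac{sN}{\delta}.
$$
When the first term dominates, this is half the parameter count. The receiver used for part (a) performs an exhaustive search. The next result avoids it.

**Theorem 2 (Polynomial-time receiver).** If
$$
L\ge(1+\varepsilon)\Big(L_\star+\frac4{d^2}\,sN\log\frac{sN}\delta\Big), \tag{6}
$$
then Algorithm 2 has error probability $o(\delta)$. If $N\log L=o(K)$, the second term in the parentheses is $o(L_\star)$.

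**Corollary 1 (Decoding without channel estimation).** Suppose that $N\log L=o(K)$ and $p_1=O(p_s)$.

(a) We have $L_\star\sim\beta_\star(\sigma^2+\sum_kp_k)$. For equal powers $p$,
$$
L_\star\sim\frac2d\Big(s+\frac{\sigma^2}p\Big)\sqrt{KN\log\frac{sN}\delta}.
$$

(b) If $1+\varepsilon\le L/L_\star=O(1)$, the receiver $\hat x_k=\mathrm{Decode}(y,C_k)$, $k\in[s]$, has error probability $o(\delta)$.

(c) If $L=O(L_\star)$ and $\sigma^2=O(\sum_kp_k)$, then $L=o(sK)$. Every channel estimator, even one that is given all messages, then satisfies
$$\frac1s\sum_k\mathbb E\|\hat h_k-h_k\|^2\ge1-o(1).$$

*Proof of Theorem 2 and Corollary 1:* See Appendix C. ∎

The estimator $\hat h_k=0$ has mean squared error $1$. Thus in part (c) the observation is asymptotically useless for estimating the channels. As an example, take $s=N=m$, $K=m^2$, equal powers and no noise. The messages require order $m^{5/2}\sqrt{\log m}$ samples, while the channels have $m^3$ coefficients.

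## V. Conclusion and Future Work

For Gaussian encoders, Rayleigh channels and QAM messages with $N=O(K)$, we determined the minimum blocklength of blind demixing under Assumption 1. When $N\log L=o(K)$, it is attained in polynomial time for every power profile.

We have not shown that the threshold is attainable in polynomial time when $K$ and $N$ are comparable. We have not treated the Hadamard-type encoders of [1]. Finally, the converse concerns Gaussian encoders and uncoded symbols. It does not limit outer codes or the peaky signals studied in [11], [12].

## Appendix A: Probabilistic Ingredients

By Hoeffding's inequality, w.o.p. all users satisfy
$$
\|x_k\|^2/N=1+o(1),\qquad N^{-1}\textstyle\sum_ix_{ki}^4=\mu_4+o(1), \tag{7}
$$
where $\mu_4=\mathbb Ex_{ki}^4$. If $X$ is the real part of a symbol, then $\mu_4=2\mathbb EX^4-6(\mathbb EX^2)^2<0$, because $\mathbb EX^4\le\frac95(\mathbb EX^2)^2$.

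Unless stated otherwise, we fix messages satisfying (7). Put
$$
v_k=\frac{x_k}{\|x_k\|},\quad a_k=\sqrt NC_kv_k,\quad A_k=\mathrm{diag}(a_k)B,\quad q_k=\frac{p_k\|x_k\|^2}N,\quad t_k=\frac{Lq_k}K.
$$
Then $q_k=(1+o(1))p_k$. The vector $a_k$ is standard and independent of $C_k(I-v_kv_k^*)$. User $k$ contributes $\sqrt{q_k}\,g_k\odot a_k$ to $y$, with covariance $t_kA_kA_k^*$ given $a_k$. Whenever $\beta$ is specified, we write $\tau=\beta/L$.

We use the Hanson–Wright inequality [18]. For standard $\zeta$ and fixed $H$, with probability at least $1-4e^{-x}$,
$$
|\zeta^*H\zeta-\operatorname{tr}H|\le C(\sqrt x\,\|H\|_F+x\|H\|). \tag{8}
$$
In particular, the squared norm of a centered Gaussian vector is w.o.p. at most $C\ell$ times its mean. Also, w.o.p.,
$$
\|h_k\|^2=1+o(1),\qquad \max_j|g_{kj}|^2\le C\ell,\qquad \textstyle\sum_j|g_{kj}|^4\le CL. \tag{9}
$$
The last bound follows from Gaussian concentration. Indeed, $\mathbb E\|g_k\|_4\le(2L)^{1/4}$, and $\|g_k\|_4$ is an $(L/K)^{1/4}$-Lipschitz function of $\sqrt Kh_k$.

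We also use a theorem of Bandeira, Boedihardjo and van Handel [19, Theorem 2.10]. Let $H=H_0+\sum_i\xi_iH_i$, where the $H_i$ are $m\times m$ Hermitian matrices and the $\xi_i$ are independent real $\mathcal N(0,1)$ variables. Let $H_{\rm free}=H_0\otimes1+\sum_iH_i\otimes\mathsf s_i$, with a free semicircular family $(\mathsf s_i)$. Put $\varsigma^2=\|\sum_{i\ge1}H_i^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-x^2}$, every eigenvalue of $H$ is within
$$C\sqrt{\varsigma\upsilon}\,\big((\log m)^{3/4}+x\big)$$
of the spectrum of $H_{\rm free}$. The next lemma is a rectangular form of this theorem.

**Lemma 1.** Let $X=\sum_i\zeta_iX_i$, with $\zeta$ standard, have at most $L^2$ rows and columns. Suppose that $\|\mathbb EX^*X\|\le2$, that $\|\mathbb EXX^*\|\le2$, and that $\|\sum_iz_iX_i\|_F^2\le(K/L)\|z\|^2$ for all $z$. Then w.o.p., for all unit vectors $w$,
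$$
\lambda_{\min}(\mathbb EX^*X)^{1/2}-\|\mathbb EXX^*\|^{1/2}-o(1)\le\|Xw\|\le\|\mathbb EX^*X\|^{1/2}+\|\mathbb EXX^*\|^{1/2}+o(1).
$$

*Proof:* Apply the theorem to $H=\begin{pmatrix}I&X\\X^*&0\end{pmatrix}$. Here $\varsigma=O(1)$ and $\upsilon^2=O(\ell^{-4})$, so the spectral error is w.o.p. $O(\ell^{-1/4})$.

By Schur complementation, $z\ne1$ lies in the spectrum of $H$ exactly when $z(z-1)$ lies in that of $X^*X$. The same holds for the free model. Taking $z\le0$ shows that every eigenvalue of $X^*X$ is within $o(1)$ of the spectrum of $X_{\rm free}^*X_{\rm free}$.

Realize $\mathsf s_i=\mathsf l_i+\mathsf l_i^*$ by creation operators, with $\mathsf l_i^*\mathsf l_j=\mathbf 1\{i=j\}$. Then $X_{\rm free}=X_++X_-$, where $X_+^*X_+=\mathbb EX^*X\otimes1$ and $X_-X_-^*=\mathbb EXX^*\otimes1$. The triangle inequality finishes the proof. ∎

**Lemma 2.** Let $W\succeq0$ be fixed and let $\zeta$ be standard. For $X=W^{1/2}\mathrm{diag}(\zeta)B$, and also for $X=\mathrm{diag}(W^{1/2}\zeta)B$, w.o.p.
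$$\|X\|^2\le\max_jW_{jj}+o(\|W\|).$$

*Proof:* Scale so that $\|W\|=1$. In both cases, $\mathbb EX^*X=\sum_jW_{jj}b_jb_j^*\preceq(\max_jW_{jj})I$. The matrix $\mathbb EXX^*$ is $(K/L)W$ or $W\odot BB^*$, and both are at most $(K/L)I$. Since $\|\mathrm{diag}(z)B\|_F^2=(K/L)\|z\|^2$, Lemma 1 applies. ∎

The next lemma is the form of the Tse–Hanly law that we need. It puts no restriction on the ratios of the powers.

**Lemma 3.** For $\nu\ge0$ and $D\subseteq[s]$, let
$$\Sigma=\nu I+\sum_{l\in D}t_lA_lA_l^*,\qquad \Psi_0(\beta)=\beta\nu+\sum_{l\in D}\phi(\beta q_l).$$
Fix $c\in(0,1)$.

(a) If $\Psi_0(\beta)\ge(1+c)L$, then w.o.p. $W=\Sigma^{-1}$ exists and satisfies
$$\|W\|\le C\tau,\qquad \max_jW_{jj}\le(1+o(1))\tau.$$

(b) If $\Psi_0(\beta)=(1+o(1))L$ and $\beta\nu\ge cL$, then w.o.p. the same bounds hold and $\operatorname{tr}W=(1+o(1))\beta$.

*Proof:* Write $W_l=(\Sigma-t_lA_lA_l^*)^{-1}$, which is independent of $a_l$, and $S_l=t_lA_l^*W_lA_l$.

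(a) Lowering the powers increases $W$. We may therefore cap them so that $\beta q_l\le CK$, with $C$ large enough that $\Psi_0(\beta)\ge(1+c/2)L$.

We first bound $\|W\|$. This is immediate if $\beta\nu\ge cL/4$. Otherwise $\sum_l\min\{\beta q_l,K\}\ge(1+c/4)L$. Choose $0\le u_l\le\min\{\tau t_l,1\}$ with $(K/L)\sum_lu_l=1+c/4$, and stack the blocks $\sqrt{u_l}A_l^*$ into a matrix $X$. Then
$$\tau\Sigma\succeq X^*X,\qquad \mathbb EX^*X=(1+c/4)I,\qquad \mathbb EXX^*\preceq I.$$
Lemma 1 gives $\|W\|\le C\tau$. Removing one user lowers $\Psi_0$ by at most $K=o(L)$, so also $\|W_l\|\le C\tau$.

Adding $1/\beta$ to $\nu$ now changes $W$ by a factor $1+o(1)$ in the semidefinite order. So we may assume $\nu>0$. Put $w=\max_jW_{jj}$, and suppose that $w\ge\tau$. The Woodbury identity and (8) give
$$
(W_l)_{jj}\le W_{jj}+t_l\|A_l^*W_le_j\|^2\le w+C\ell q_l\tau^2=w+o(\tau).
$$
Lemma 2 then gives $\|S_l\|\le(1+o(1))t_lw$.

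Let $\Phi=[\sqrt{t_l}A_l]_{l\in D}$ and $G=(I+\Phi^*\Phi/\nu)^{-1}$. The $l$th diagonal block of $G$ is $(I+S_l)^{-1}$. Define $G^{(j)}$ in the same way after deleting the $j$th row $\varphi_j$ of $\Phi$. Then $G\preceq G^{(j)}\preceq I$, and Schur complementation gives
$$1/W_{jj}=\nu+\varphi_jG^{(j)}\varphi_j^*.$$
Given the other rows, the last term is a positive semidefinite quadratic form in $(a_{lj})_{l\in D}$. Its matrix has norm at most $\max_lq_l\le C/(\tau\ell^4)$. Its trace is at least $(1-o(1))\sum_lq_l/(1+t_lw)$. Apply (8) for every $j$, take the maximizing $j$, and use $w\le C\tau$. This gives
$$
\frac1w\ge(1-o(1))\Big(\nu+\sum_l\frac{q_l}{1+t_lw}\Big).
$$
Multiplying by $Lw$ yields $L\ge(1-o(1))\Psi_0(Lw)\ge(1-o(1))\Psi_0(\beta)$, a contradiction.

(b) We have $\|W\|,\|W_l\|\le1/\nu\le C\tau$. The diagonal bound follows from (a), applied at $(1+\eta)\beta$ for arbitrarily small fixed $\eta>0$.

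It remains to bound the trace from below. By concavity,
$$
L=\operatorname{tr}(W\Sigma)=\nu\operatorname{tr}W+\sum_l\operatorname{tr}\big[S_l(I+S_l)^{-1}\big]\le\nu\operatorname{tr}W+\sum_l\phi(\operatorname{tr}S_l).
$$
The quantity $\operatorname{tr}S_l$ is a quadratic form in $a_l$, with mean $q_l\operatorname{tr}W_l$ and norm at most $q_l/\nu$. Also $\operatorname{tr}W_l\le\operatorname{tr}W+K/\nu$, since $W_l-W$ has rank at most $K$. By (8), $\operatorname{tr}S_l\le q_l(\operatorname{tr}W+o(\beta))$. Hence $L\le\Psi_0(\operatorname{tr}W+o(\beta))$. Since $\Psi_0'\ge\nu\ge cL/\beta$, this forces $\operatorname{tr}W\ge(1-o(1))\beta$. ∎

## Appendix B: Analysis of One Stage

Call a stage $(k,D,\beta)$ *admissible* if, for a fixed $c>0$,
$$
\omega\ge0,\qquad \beta\nu\ge cL,\qquad \beta p_l\le L/\ell^2\ \ (l\notin D),\qquad \gamma(\beta p_k)\ge\log N. \tag{10}
$$
Let $\Sigma$ and $r^\natural$ denote the quantities (5) at the true messages, and let $W=\Sigma^{-1}$.

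**Proposition 1.** Consider an admissible stage.

(a) W.o.p., the vector $r=r^\natural$ satisfies
$$\|\mathrm{diag}(r)B\|^2\le(1+o(1))\tau. \tag{11}$$

(b) Let $r$ be a function of $\tilde y$ and $(C_l)_{l\in D}$ that w.o.p. satisfies (11) and $\|r-r^\natural\|^2=o(\beta)$. Then, for every fixed $J$, $\mathrm{Decode}(r,C_k)$ errs with probability at most
$$4Ne^{-(1-o(1))\gamma(\beta p_k)}+O(L^{-J}).$$

*Proof:* We drop the index $k$ from $x,v,a,g,h,q$ and put $\lambda=\beta q$. By (10), $c\le\tau\nu\le1$ and $\sqrt{KN}+N=o(\lambda)$. The estimates in Steps 1–4 hold w.o.p.

*Step 1: The residual is flat.* Write $\tilde y=z+u$, where $z$ is the signal of the users in $D$. Given the channels outside $D$, the entries of $u$ are independent centered Gaussians with variances
$$\nu_j=\sigma^2+\omega+\sum_{l\notin D}q_l|g_{lj}|^2.$$
Each $q_l$ in this sum is at most $C\nu/\ell^2$. So (8) gives $\nu_j=(1+o(1))\nu$ for all $j$. Given $(C_l)_{l\in D}$ and $(h_l)_{l\notin D}$, we therefore have
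$$
\tilde y\sim\mathcal{CN}(0,\tilde\Sigma),\qquad (1-o(1))\Sigma\preceq\tilde\Sigma\preceq(1+o(1))\Sigma. \tag{12}
$$
Thus $r^\natural$ is conditionally Gaussian with covariance at most $(1+o(1))W$. Lemmas 2 and 3(b) prove (a).

*Step 2: The residual is correlated with $u$.* Let $\Theta=\mathrm{diag}(|g_j|^2/\nu_j)$. By (8) and (9), $\|\Theta\|\le C\ell\tau$ and $\|\Theta u\|^2\le C\beta$. We have
$$u^*\Theta r=u^*\Theta Wu+u^*\Theta Wz+u^*\Theta(r-r^\natural).$$

By (8), the first term equals $\sum_j|g_j|^2W_{jj}+O(\tau\ell^{3/2}\sqrt L)$. Applying (8) to $h$ shows that this sum is $\operatorname{tr}W+O(\beta\sqrt{\ell/K})$.

Given $u$, $\Theta$ and the encoders in $D$, the second term is centered Gaussian with variance at most $\|W\|\|\Theta u\|^2\le C\tau\beta$. The third term is $o(\beta)$ by Cauchy–Schwarz. Lemma 3(b) now gives
$$u^*\Theta r=(1+o(1))\beta. \tag{13}$$

*Step 3: The true direction stands out.* Condition on $u$, on all channels, and on $(C_l)_{l\in D}$. This fixes $r$. The entries of $a$ remain independent, with
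$$a_j\sim\mathcal{CN}\big(\sqrt q\,\bar g_ju_j/\nu_j,\ 1-q\Theta_{jj}\big).$$
Let $T=B^\top\mathrm{diag}(|r_j|^2)\bar B$. By (11), $\|T\|\le(1+o(1))\tau$.

Write $m=Mv=B^\top(\bar r\odot a)$ as $m_1+m_2$, where $m_1$ is its conditional mean. We have $|h^\top m_1|=\sqrt{q/L}\,|u^*\Theta r|$. So (9) and (13) give $\|m_1\|^2\ge(1-o(1))\tau\lambda$.

The covariance of $m_2$ lies between $(1-q\|\Theta\|)T$ and $T$, and
$$q\|\Theta\|\operatorname{tr}T\le C\tau\lambda\ell K/L=o(\tau\lambda).$$
Hence (8) gives $\|m_2\|^2\ge\operatorname{tr}T-o(\tau\lambda)-C\tau\sqrt{K\ell}$. Also $|m_1^*m_2|\le C\|m_1\|\sqrt{\tau\ell}$. Together these give
$$\|m\|^2\ge\operatorname{tr}T+(1-o(1))\tau\lambda. \tag{14}$$

*Step 4: The singular vector.* Condition on $a$ as well. In an orthonormal basis of $v^\perp$, the matrix $M_\perp=M(I-vv^*)$ has $N-1$ independent $\mathcal{CN}(0,T)$ columns. Apply (8), with $x=CN$, on a $1/4$-net of the unit sphere of $v^\perp$. This bounds $M_\perp^*M_\perp-(\operatorname{tr}T)I$ on that space, and gives
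$$
\|M_\perp\|^2\le\operatorname{tr}T+C\tau(\sqrt{KN}+N)=\operatorname{tr}T+o(\tau\lambda). \tag{15}
$$
By (8) again, $\|M_\perp^*m\|^2\le(1+o(1))N\tau\|m\|^2$.

The top eigenvalue $\mu$ of $M^*M$ is at least $\|m\|^2>\|M_\perp\|^2$. It is therefore simple, and it has an eigenvector $v+\xi$ with $\xi\perp v$. The eigenvalue equation reads $(\mu I-M_\perp^*M_\perp)\xi=M_\perp^*m$.

Put $\Delta=\|m\|^2-\|M_\perp\|^2$. By (14) and (15), $\Delta\ge(1-o(1))\tau\lambda$. Since $\operatorname{tr}T\le(1+o(1))K\tau$,
$$
\|\xi\|^2\le(1+o(1))N\tau\Big(\frac1\Delta+\frac{\|M_\perp\|^2}{\Delta^2}\Big)\le(1+o(1))\frac{N(K+\lambda)}{\lambda^2}=(1+o(1))\frac{d^2}{4\gamma(\lambda)}. \tag{16}
$$
In particular, $\|\xi\|=o(1)$.

*Step 5: Rounding.* The law of $M_\perp$ is invariant under unitary maps of $v^\perp$. So, given its norm, $\xi$ has a uniform direction. On the unit sphere of $\mathbb C^{N-1}$, a real linear functional of norm at most one exceeds $t>0$ with probability at most $e^{-(N-1)t^2}$.

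Fix $\eta>0$. By (16), all real and imaginary parts of $\sqrt N\xi$ are at most $(1-\eta)d/2$ in absolute value, except with probability
$$4N\exp\big(-(1-o(1))(1-\eta)^2\gamma(\lambda)\big)+O(L^{-J}).$$
Outside this event, Step 2 of Algorithm 1 returns $\tilde x=e^{\mathrm i\vartheta}(x+\sqrt N\xi)+o(1)$ entrywise, for some $\vartheta$. The entries of $\sqrt N\xi$ are bounded and have mean square $o(1)$. So (7) gives $N^{-1}\sum_i\tilde x_i^4=e^{4\mathrm i\vartheta}\mu_4+o(1)$.

Step 3 of the algorithm thus removes $\vartheta$ modulo $\pi/2$, up to $o(1)$, and rounding is correct. Letting $\eta\to0$ slowly proves (b). ∎

Suppose now that each user $k$ is decoded at a stage to which Proposition 1(b) applies, with
$$\beta\ge(1+\varepsilon/2)\min\{\beta_\star,\lambda_0/p_k\}. \tag{17}$$
Both $\gamma(\beta_\star p_k)$ and $\gamma(\lambda_0)$ are at least $\log N$. Taking $J=c_1+2$ and using (2) and (3), the error probabilities sum to at most
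$$
4N^{-\varepsilon/4}\,N\sum_k\big(e^{-\gamma(\beta_\star p_k)}+e^{-\gamma(\lambda_0)}\big)+o(\delta)=8N^{-\varepsilon/4}\delta+o(\delta)=o(\delta). \tag{18}
$$

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2:* At stage $k$, put $b=\min\{\beta_\star,\lambda_0/p_k\}$. Then $bp_l\le\lambda_0$ for $l\ge k$. By (3) and (6),
$$
\begin{aligned}
L-\beta\omega&\le(1+\varepsilon/2)\Big(b\sigma^2+\sum_{l<k}\phi(bp_l)+\sum_{l>k}bp_l\Big)\\
&\le(1+\varepsilon/2)\Big(L_\star+\frac{4sN}{d^2}\gamma(\lambda_0)\Big)\le(1-\varepsilon/4)L.
\end{aligned}
$$
With (4), this shows that the stage is admissible. Up to and including its first error, the algorithm uses $r=r^\natural$ at each stage. So (18) bounds its error probability.

The second term in (6) equals $s\phi(\lambda_0)\lambda_0/K$, which is at most $4L_\star\lambda_0/K$ by (4). If $N\ell=o(K)$, then $\lambda_0=o(K)$. ∎

*Proof of Corollary 1:* Equation (2) implies $\beta_\star p_s\le\lambda_0$. Hence $\beta_\star p_k=o(K)$ and $\phi(\beta_\star p_k)\sim\beta_\star p_k$ for all $k$. Also $\lambda_0\sim(2/d)\sqrt{KN\log(sN/\delta)}$. This proves (a).

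For (b), take $D=\emptyset$ and $\beta=L/(\sigma^2+\sum_{l\ne k}p_l)$. Then $\omega=0$, and $r^\natural$ is a positive multiple of $y$. Since $\beta_\star p_k=o(K)=o(L_\star)$, part (a) gives $\beta\sim\beta_\star L/L_\star$. So (10) and (17) hold, and (18) applies.

For (c), part (a) gives $L=o(sK)$. Given the messages and encoders, $y$ is a noisy linear image of $sK$ independent $\mathcal{CN}(0,1/K)$ variables. Their projection onto the kernel of this map is independent of $y$. The kernel has dimension at least $sK-L$, so the average mean squared error is at least $1-L/(sK)$. ∎

## Appendix D: Proof of Theorem 1(a)

To decode user $k$, we estimate the interference by maximum likelihood without using $C_k$, and then apply Proposition 1. Only the residual needs to be accurate. The first lemma is a Gaussian form of the classical Hellinger argument for likelihood estimators; see, for example, [20].

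**Lemma 4.** Let $\Sigma,\Sigma'\succeq\nu I$, with $\nu>0$, and let $w\sim\mathcal{CN}(0,\Sigma)$. Let $R$ be the ratio at $w$ of the $\mathcal{CN}(0,\Sigma')$ density to the $\mathcal{CN}(0,\Sigma)$ density. Then
$$
\mathbb E\Big[\sqrt R\,\exp\Big(\frac\nu8\|(\Sigma'^{-1}-\Sigma^{-1})w\|^2\Big)\Big]\le1,\qquad
\mathbb E\sqrt R\le2^L\det(I+\Sigma^{-1}\Sigma')^{-1/2}.
$$

*Proof:* Diagonalize simultaneously, so that $\Sigma^{-1}=ZZ^*$ and $\Sigma'^{-1}=Z\,\mathrm{diag}(\alpha_i^2)Z^*$, with $\alpha_i>0$. Then $\zeta=Z^*w$ is standard, and
$$\sqrt R=\prod_i\alpha_i\exp\big((1-\alpha_i^2)|\zeta_i|^2/2\big).$$
Both $Z$ and $Z\,\mathrm{diag}(\alpha_i)$ have norm at most $\nu^{-1/2}$. Factoring $1-\alpha_i^2$ therefore gives
$$\nu\|(\Sigma'^{-1}-\Sigma^{-1})w\|^2\le4\sum_i(1-\alpha_i)^2|\zeta_i|^2.$$
The first expectation is thus at most $\prod_i\alpha_i\mathbb Ee^{(1-\alpha_i)|\zeta_i|^2}=1$. The second equals $\prod_i2\alpha_i/(1+\alpha_i^2)\le2^L\prod_i(1+\alpha_i^{-2})^{-1/2}$. ∎

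*Step 1: Choice of stage.* Since $N=O(K)$, (4) gives $sN=O(L)$. Put $G=\sqrt{\log\ell}$ and
$$f(b)=\sum_l\gamma(bp_l)\,\mathbf 1\{\gamma(bp_l)<G\}.$$
Because $\gamma(\lambda)/\lambda$ is increasing, $\int_0^\infty f(b)\,\mathrm db/b\le sG$. Hence some $b_k\in[\lambda_0/p_k,\sqrt\ell\,\lambda_0/p_k]$ has $f(b_k)\le2s/G$. Also $f(\beta_\star)=0$. Set
$$
b=\min\{\beta_\star,b_k\},\qquad \beta=(1+\varepsilon/2)b,\qquad D=\{l\ne k:\gamma(bp_l)\ge G\}.
$$
By (3), for large $L$,
$$L-\beta\omega\le(1+\varepsilon/2)\Big(\Psi(b)+\frac{4N}{d^2}f(b)\Big)\le(1-\varepsilon/5)L.$$
For $l\notin D$, we have $\beta p_l\le2\sqrt\ell\,\lambda_0\le L/\ell^2$. So the stage is admissible and satisfies (17).

*Step 2: The receiver.* Consider the candidates $x'\in(\mathcal Q^N)^D$ for which $r(x')$ satisfies (11), with the deterministic tolerance of Proposition 1(a). Choose one that maximizes the $\mathcal{CN}(0,\Sigma(x'))$ density at $\tilde y$, and output $\mathrm{Decode}(r(x'),C_k)$. If there is no such candidate, output anything.

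The true messages qualify w.o.p. In that case, the selected candidate has likelihood ratio $R_{x'}\ge1$ against the truth.

For fixed $\eta>0$, let $\mathcal E_\eta$ be the event that some candidate has both $R_{x'}\ge1$ and $\nu\|r(x')-r^\natural\|^2\ge\eta L$. Let $\mathbb P_0$ be the law under which $\tilde y$, given the encoders in $D$, is exactly $\mathcal{CN}(0,\Sigma)$. We will show that, for some $c_\eta>0$,
$$\mathbb P_0(\mathcal E_\eta)\le e^{-c_\eta L}. \tag{19}$$

This suffices. When (12) holds, the density ratio of $\mathcal{CN}(0,\tilde\Sigma)$ to $\mathcal{CN}(0,\Sigma)$ has second moment $\prod_i[\mu_i(2-\mu_i)]^{-1}=e^{o(L)}$, where $\mu_i$ are the eigenvalues of $\Sigma^{-1}\tilde\Sigma$. By Cauchy–Schwarz and (19), $\mathcal E_\eta$ fails w.o.p. under the true law. As $\eta$ is arbitrary, the selected residual satisfies $\|r(x')-r^\natural\|^2=o(\beta)$. Proposition 1 and (18) then prove the theorem.

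By Lemma 4, each candidate contributes at most $e^{-\eta L/8}$ to the left side of (19). If $sN=o(L)$, there are only $e^{o(L)}$ candidates, and (19) follows. Passing to subsequences, it remains to treat $L\asymp sN$.

In this case, (4) forces $K\asymp N$. Every $l\in D$ then has $\beta p_l\ge cGK$, so $\phi(\beta p_l)\sim K$. Since $\beta\nu\ge cL$, it follows that $|D|K\le(1-c')L$ for a fixed $c'>0$.

*Step 3: There are few near candidates.* Fix a small $\theta>0$. Call $x_l'$ *wrong* if $\|(I-v_lv_l^*)x_l'\|^2>\theta N$. Call $x'$ *far* if more than $\theta s$ of its messages are wrong, and *near* otherwise.

A message that is not wrong lies within $2\sqrt{\theta N}$ of one of $C/\theta$ fixed multiples of $v_l$. Two messages in the same such ball differ in at most $16\theta N/d^2$ symbols. So the number of near candidates is at most
$$
2^s\,|\mathcal Q|^{\theta sN}\Bigg(\frac C\theta\sum_{j\le16\theta N/d^2}\binom Nj|\mathcal Q|^j\Bigg)^{s}.
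$$
For $\theta$ sufficiently small and $L$ large, this is at most $e^{\eta L/16}$. Near candidates thus contribute at most $e^{-\eta L/16}$ to (19).

*Step 4: Far candidates are unlikely.* Constants may now depend on $\theta$. Condition on $(a_l)_{l\in D}$. Let $\Pi$ project onto the orthogonal complement of the columns of all $A_l$, $l\in D$. Then $\operatorname{tr}\Pi\ge cL$ and $W\succeq\Pi/\nu$.

Fix a far candidate, and let $S$ be its set of wrong users. For $l\in S$, rescale $C_l(I-v_lv_l^*)x_l'$ to a standard vector $a_l'$. These vectors are independent of each other and of $\Pi$. Put
$$Y=[\Pi\,\mathrm{diag}(a_l')B]_{l\in S}.$$
Since $\Pi A_l=0$ and $Lp_l/(K\nu)\ge\beta p_l/K\ge cG$,
$$\det\big(I+W\Sigma(x')\big)\ge\det\big(I+\Pi\Sigma(x')\Pi/\nu\big)\ge\det(I+cG\,YY^*). \tag{20}$$

We have $cL\le|S|K\le L$. Lemma 1 gives $\|Y\|\le3$ w.o.p. Also $\mathbb E\|Y\|_F^2=|S|(K/L)\operatorname{tr}\Pi$, so (8) gives $\|Y\|_F^2\ge cL$ w.o.p.

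Let $F(Y)=\sum_i\min\{\sigma_i(Y),1\}$, where $\sigma_i(Y)$ are the singular values. The two bounds show that $F(Y)$ has median at least $cL$. The function $F$ is $\sqrt L$-Lipschitz in the Frobenius norm, and hence $\sqrt K$-Lipschitz in $(a_l')_{l\in S}$. Gaussian concentration gives
$$\mathbb P\big(F(Y)<cL/2\big)\le e^{-c'L^2/K}.$$

There are $e^{O(L)}$ candidates, and $L/K\to\infty$. So, except with probability $e^{-L}$, every far candidate has at least $cL/4$ singular values above $c/4$. For such encoders, (20) and Lemma 4 give
$$\mathbb P_0\big(R_{x'}\ge1\mid(C_l)_{l\in D}\big)\le2^Le^{-c''L\log G}.$$
Since $G\to\infty$, the sum over far candidates is at most $e^{-L}$ for large $L$. This proves (19). ∎

## Appendix E: Proof of Theorem 1(b)

We show that alternatives differing from the truth in one symbol already carry enough posterior mass.

Put $\beta=(1-\varepsilon/2)\beta_\star$. Concavity gives $\Psi(\beta)\ge(1+\varepsilon/2)L$. Let
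$$\Sigma=\sigma^2I+\sum_{l=1}^st_lA_lA_l^*,\qquad W=\Sigma^{-1},\qquad W_k=(\Sigma-t_kA_kA_k^*)^{-1}.$$
Lemma 3(a) applies to $W$ and to every $W_k$, even when $\sigma=0$.

*Step 1: A set of vulnerable symbols.* There is an integer $\Gamma\ge\log N$ such that $S=\{k:\gamma(\beta_\star p_k)\le\Gamma\}$ satisfies
$$N|S|\ge\delta e^{\Gamma-1}/\Gamma^2. \tag{21}$$
Otherwise, grouping the terms of (2) by $\lceil\gamma(\beta_\star p_k)\rceil$ would give $\delta\le\delta\sum_{\Gamma\ge\log N}\Gamma^{-2}<\delta$. By (21) and Assumption 1, $\Gamma=O(\ell)$.

For each $\iota=(k,i)\in S\times[N]$, form an alternative by moving $x_{ki}$ to a nearest neighbor in $\mathcal Q$. No two alternatives agree up to rotations, and none agrees with the truth. Let $\Sigma_\iota$ be the covariance of $y$ under this alternative, given the encoders. Put
$$E_\iota=W^{1/2}(\Sigma_\iota-\Sigma)W^{1/2}.$$

*Step 2: The alternatives are nearly orthogonal.* We claim that w.o.p., for all $\iota\ne\iota'$,
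$$
\|E_\iota\|\le C\ell^{-3/2},\qquad \|E_\iota\|_F^2\le8(1-\varepsilon/3)\Gamma,\qquad \operatorname{tr}(E_\iota E_{\iota'})=o(1). \tag{22}
$$

Fix $\iota=(k,i)$, and put $\rho=\tau t_k=\beta q_k/K$. Let $\eta$ be the symbol increment divided by $\|x_k\|$, so that $|\eta|^2\sim d^2/N$. By (3) and the definition of $S$,
$$
|\eta|^2K\frac{\rho^2}{1+\rho}\le4\big(1-\varepsilon/2+o(1)\big)\Gamma,\qquad
\rho\le C\big(\sqrt{N\ell/K}+N\ell/K\big). \tag{23}
$$

Represent the encoders as $\sqrt NC_k=a_kv_k^*+\tilde C_k(I-v_kv_k^*)$, with standard matrices $\tilde C_k$ independent of each other and of all $a_l$. The alternative replaces $a_k$ by
$$a_k+\eta\,\tilde C_ke_i+\eta\,\bar v_{ki}(a_k-\tilde C_kv_k),\qquad |\eta\,v_{ki}|\le C/N.$$
Define
$$
U=\sqrt{t_k}\,W^{1/2}A_k,\qquad V=\sqrt{t_k}\,W^{1/2}\mathrm{diag}(\tilde C_ke_i)B,\qquad F_\iota=\eta VU^*+\bar\eta UV^*.
$$
The Woodbury identity gives $U^*U=S_k(I+S_k)^{-1}$, where $S_k=t_kA_k^*W_kA_k$. Lemmas 2 and 3(a) therefore give
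$$\|U\|^2\le(1+o(1))\frac\rho{1+\rho},\qquad \|V\|^2\le(1+o(1))\rho.$$
They also show that $E_\iota=(U+\eta V+Y)(U+\eta V+Y)^*-UU^*$, with $\|Y\|\le C\sqrt\rho/N$.

Thus $E_\iota-F_\iota$ has rank at most $3K$ and norm at most $C\rho/N$. By (23) and Assumption 1,
$$
\|E_\iota-F_\iota\|\le C\ell^{-3},\qquad \|E_\iota-F_\iota\|_F\le C/\ell,\qquad \|F_\iota\|^2\le C\Gamma/K\le C\ell^{-3}. \tag{24}
$$
This proves the first bound in (22).

Next,
$$\|F_\iota\|_F^2\le2|\eta|^2\big(K\|U\|^2\|V\|^2+\|U^*V\|_F^2\big).$$
Given all $a_l$, the matrix $U^*V$ is centered Gaussian, with
$$\mathbb E\|U^*V\|_F^2=t_k\frac KL\|W^{1/2}U\|_F^2\le C\frac KL\,K\rho\|U\|^2.$$
It is w.o.p. within a factor $C\ell$ of this bound, and $\ell K/L\to0$. So (23) and (24) give the second bound in (22).

Finally, condition on all $a_l$ and on the column that defines $F_{\iota'}$. Then $\operatorname{tr}(F_\iota F_{\iota'})$ is a centered real Gaussian, linear in $\tilde C_ke_i$. Its variance is at most
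$$C|\eta|^2t_k\frac KL\|U^*F_{\iota'}W^{1/2}\|_F^2\le C\ell^2/L.$$
It is therefore $o(1)$ w.o.p. By (24), replacing $F$ by $E$ changes the trace by $O(\ell^{-1/2})$. This completes the proof of (22).

*Step 3: Moments of the likelihood ratios.* Fix encoders satisfying (22). Then $\zeta=W^{1/2}y$ is standard. With $H_\iota=I-(I+E_\iota)^{-1}$, the likelihood ratio of alternative $\iota$ against the truth is
$$R_\iota=\det(I-H_\iota)\,e^{\zeta^*H_\iota\zeta}.$$
For $\theta,\theta'\in[0,1]$,
$$
\mathbb E\big[R_\iota^\theta R_{\iota'}^{\theta'}\big]=\frac{\det(I-H_\iota)^\theta\det(I-H_{\iota'})^{\theta'}}{\det(I-\theta H_\iota-\theta'H_{\iota'})}.
$$
We use the expansion $\log\det(I-H)=-\operatorname{tr}H-\frac12\|H\|_F^2+O(\|H\|\|H\|_F^2)$. By (22), the remainders are $O(\ell^{-1/2})$, and $\|H_\iota-E_\iota\|_F\le C/\ell$. Uniformly over $\iota\ne\iota'$, we obtain
$$
\log\mathbb E\big[R_\iota^\theta R_{\iota'}^{\theta'}\big]=-\frac{\theta(1-\theta)}2\|E_\iota\|_F^2-\frac{\theta'(1-\theta')}2\|E_{\iota'}\|_F^2+o(1). \tag{25}
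$$

Put $m_\iota=\mathbb ER_\iota^{1/2}$. Equation (25) implies
$$
m_\iota\ge\tfrac12e^{-(1-\varepsilon/3)\Gamma},\qquad
\mathbb E(R_\iota R_{\iota'})^{1/2}=(1+o(1))m_\iota m_{\iota'},\qquad
\mathbb ER_\iota^{1/2\pm\Gamma^{-1/2}}\le Cm_\iota .
$$
By the last bound and Markov's inequality, the event $|\log R_\iota|>\Gamma^{3/4}$ contributes at most $Ce^{-\Gamma^{1/4}}m_\iota=o(m_\iota)$ to $m_\iota$.

Define
$$Z=\sum_\iota e^{-\Gamma^{3/4}/2}R_\iota^{1/2}\,\mathbf 1\{|\log R_\iota|\le\Gamma^{3/4}\}.$$
Each summand is at most $\min\{R_\iota,1\}$. The estimates above and (21) give
$$
Z\le\sum_\iota R_\iota,\qquad \mathbb EZ^2\le\mathbb EZ+(1+o(1))(\mathbb EZ)^2,\qquad \frac{\mathbb EZ}\delta\ge\frac{c\,e^{\varepsilon\Gamma/3-\Gamma^{3/4}}}{\Gamma^2}\to\infty.
$$
By Cauchy–Schwarz,
$$\mathbb E\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb EZ+\mathbb EZ^2}\ge\frac\delta{\delta+o(1)}. \tag{26}$$

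*Step 4: The error probability.* Let $\pi$ be the posterior distribution of the messages modulo rotations, given $y$ and the encoders. The prior is uniform, so the true class has mass $\pi_{\rm true}\le1/(1+Z)$.

Now average over the messages and encoders, which satisfy (7) and (22) with probability $1-o(1)$. By (26), there is a positive sequence $\eta_L\to0$ with
$$\mathbb E\pi_{\rm true}\le\frac{\eta_L}{\delta+\eta_L}.$$
Given the data, the true class has law $\pi$. Hence $\mathbb E\pi_{\rm true}=\mathbb E\sum_x\pi(x)^2$, and
$$
1-P_{\rm opt}=\mathbb E\max_x\pi(x)\le\big(\mathbb E\pi_{\rm true}\big)^{1/2}\le\Big(\frac{\eta_L}{\delta+\eta_L}\Big)^{1/2}.
$$
For $\delta\le1/2$ and $\eta_L<1/8$, the right side is less than $1-\delta$. For constant $\delta$, it tends to zero. ∎
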